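# Product-of-Experts Bounds for Guided Diffusion via the Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Describing the output of a guided diffusion model is difficult, even with an exact score. Kong et al. (2025) showed that when the guidance is the gradient of an objective, the output density lies within a constant factor of a product of experts. Their proof uses an auxiliary diffusion, two Feynman–Kac representations, and an almost sure bound on a path integral. We give a proof that needs only the derivative tests at a maximum of a function. It uses no stochastic calculus and does not assume the almost sure bound. A separate argument shows that when this bound is assumed, our estimate also recovers the constant of the original proof.

## 1 Introduction

In many design problems, the feasible set is known only through examples. One can train a diffusion model on these examples (Song et al., 2021) and add the negative gradient of the objective to the drift of the sampler. This is the warm-up stage of DiffOPT (Kong et al., 2025). The main theorem of that work bounds the output density, from both sides, by the data density times a factor that depends on the objective.

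The original proof writes the guided and unguided densities as expectations over the paths of a third diffusion, and compares the integrands path by path. However, this comparison requires an almost sure bound that the authors leave unverified and conjecture to be unnecessary.

We compare the two densities directly. After the guided density is multiplied by a suitable function of time alone, it cannot cross the unguided one. This is an instance of the classical maximum principle, and we prove the case we need in a few lines.

Our contributions are: (1) We prove the theorem of Kong et al. by elementary calculus, with an explicit constant and without the almost sure bound. The whole argument is in Appendix B. (2) We check that nothing is lost quantitatively: under the almost sure bound, our estimate implies theirs with the same constant. (3) We show that this constant must grow with the inverse temperature whenever the objective has a nondegenerate local minimizer.

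## 2 Background

**Diffusion models.** Let $p_0$ be the data density on $\mathbb R^d$, and let $p_t$ be the density of the noising process

$$
\mathrm d\mathbf x_t=f_t(\mathbf x_t)\,\mathrm dt+g_t\,\mathrm d\mathbf w_t,\qquad \mathbf x_0\sim p_0,\quad t\in[0,1],
$$

where $g$ is continuous and positive. Set $\mu_t=f_t-g_t^2\nabla\log p_t$.

**Guided diffusion.** Let $h$ be the objective, and let $\beta:[0,1]\to[0,\infty)$ be a bounded, right-continuous schedule. Write $B=\int_0^1\beta(t)\,\mathrm dt$. The guided sampler is

$$
\mathrm d\mathbf y_s=-\big[\mu_{1-s}(\mathbf y_s)+\beta(1-s)\nabla h(\mathbf y_s)\big]\,\mathrm ds+g_{1-s}\,\mathrm d\mathbf w_s,\qquad \mathbf y_0\sim p_1 .
$$

We denote by $p_t^\beta$ the density of $\mathbf y_{1-t}$. Thus $p_1^\beta=p_1$, and $p_0^\beta$ is the output. The score is exact and time is continuous, as in the formal version of the original theorem (Kong et al., 2025, Appendix H, Proposition 3).

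**Fokker–Planck equations.** In the time variable $t$, the equations of the two processes are

$$
\partial_tp=-\operatorname{div}(fp)+\tfrac{g^2}{2}\Delta p,\qquad
-\partial_tp^\beta=\operatorname{div}\big((\mu+\beta\nabla h)p^\beta\big)+\tfrac{g^2}{2}\Delta p^\beta. \tag{1}
$$

**Product of experts.** Following Kong et al., define

$$
V_t=\operatorname{div}\mu_t,\qquad W_t=\Delta h+\langle\nabla\log p_t^\beta,\nabla h\rangle,\qquad
\tilde p_0^\beta=p_0\exp[\log(\beta_0)W_0].
$$

Our $W$ is their $W^\beta$. The parameter $\beta_0>0$ is their final inverse temperature.

## 3 Proposed Method

We first state the result and its hypotheses. We then describe the comparison from which it follows.

### 3.1 The Product-of-Experts Bound

Assumption 2 of Kong et al. has a regularity part and a pathwise part, which we separate.

**Assumption 1 (regularity).** The objective $h$ is smooth. The functions $V$ and $W$ are bounded and continuous on $[0,1]\times\mathbb R^d$. The densities $p$ and $p^\beta$ solve (1) in the strong sense.

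Kong et al. do not define strong solutions. They explain that the assumption is meant to allow the use of the Feynman–Kac theorem in Øksendal's book, which concerns bounded classical solutions and Lipschitz drifts (Øksendal, 2003, Theorem 8.2.1). We read it in that way, and use only the following properties:

- The densities are bounded, jointly continuous, $\mathrm C^2$ in $x$, and positive, so that their scores are defined.
- They satisfy (1) pointwise for $t<1$. Time derivatives are taken from the right, which allows $\beta$ to jump.
- The drift $\mu_t$ is differentiable in $x$, and $|\mu_t(x)|\le K(1+|x|)$ for some $K$.

Appendix D treats more permissive readings.

**Assumption 2 (pathwise bound).** There is a constant $C$ such that, for every $x$, the diffusion $\mathrm d\mathbf z_t=\mu_t(\mathbf z_t)\,\mathrm dt+\sigma_t\,\mathrm d\mathbf w_t$ started at $x$ satisfies

$$
\Big|\int_0^1\beta(t)\big(W_t(\mathbf z_t)-W_0(x)\big)\,\mathrm dt\Big|\le C\quad\text{almost surely.}
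$$

Kong et al. write $\sigma=1$ in their assumption and $\sigma=g$ in their proof. We allow either choice.

**Theorem 1.** *Under Assumption 1, for every $x\in\mathbb R^d$,*

$$
(1/C_0)\,\tilde p_0^\beta(x)\le p_0^\beta(x)\le C_0\,\tilde p_0^\beta(x), \tag{2}
$$

*where $C_0=\exp\big[(B+|\log\beta_0|)\,\|W\|_\infty\big]$.*

This is the conclusion of Theorem 1 of Kong et al., obtained without Assumption 2. We prove it in Appendix B.

Their statement does not specify $C_0$. Their proof, which uses the normalization $B=\log\beta_0$, produces $C_0=e^C$. We recover that value in Corollary 1.

### 3.2 Comparison with the Unguided Density

Guidance enters (1) only through the term $\beta\operatorname{div}(p^\beta\nabla h)=\beta Wp^\beta$. It therefore acts as a local growth rate $\beta W$ on top of the unguided dynamics. Replacing this rate by its extreme values in space leads to the exponents

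$$
a_-=\int_0^1\beta(t)\inf_yW_t(y)\,\mathrm dt,\qquad a_+=\int_0^1\beta(t)\sup_yW_t(y)\,\mathrm dt .
$$

The integrands are measurable, since the extrema may be taken over $\mathbb Q^d$. Theorem 1 follows at once from the next estimate.

**Proposition 1.** *Under Assumption 1, $\;e^{a_-}p_0\le p_0^\beta\le e^{a_+}p_0$.*

Taking extrema over all of space might seem wasteful. It loses nothing relative to Assumption 2, because a nondegenerate diffusion follows any given path closely with positive probability. Appendix C makes this precise and proves the following.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that $B=\log\beta_0$. Then (2) holds with $C_0=e^C$. Moreover, $|\log(\beta_0)W_0(x)|\le C$ for every $x$.*

The last inequality matters at low temperature. At a local minimizer $x^\star$ of $h$, it gives $C\ge\log(\beta_0)\Delta h(x^\star)$. If $\Delta h(x^\star)>0$, then $C$ cannot stay bounded as $\beta_0\to\infty$. In fact, the lower bound $e^{-C}\tilde p_0^\beta$ never exceeds $p_0$.

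The further claim that $p_0^\beta(x^\star)\to\infty$ (Kong et al., 2025, Proposition 4) therefore needs a separate argument. We neither prove nor refute that claim.

## 4 Related Work

**Guidance as reweighting.** The closest work is Kong et al. (2025). The bound (2) is theirs, as is the rewriting of the Fokker–Planck equations that we rederive in (3) below. We know of no other proof of their theorem. Skreta et al. (2025) convert between drifts and weights systematically in order to correct guided samplers. Luo et al. (2026) derive Feynman–Kac representations of density ratios under classifier-free guidance. These works represent densities through weighted paths, a step that our proof avoids.

**Support of guided diffusions.** Pidstrigach (2022) gives conditions under which a score-based sampler has the same support as the data. Azangulov et al. (2025) prove support recovery under guidance using Girsanov's theorem. Those results allow singular data, whereas the pointwise bounds studied here concern smooth densities.

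**Maximum principles.** Lemma 1 below and its proof by an unbounded barrier are classical (Friedman, 1964; Protter and Weinberger, 1967). Liu and Zuazua (2025) also study diffusion models by PDE methods, deriving $L^p$ stability from a bound on the divergence of the score. The support property in Appendix C is an elementary case of the theorem of Stroock and Varadhan (1972). We claim no novelty for these tools. Our contribution is the observation that a rescaling in time reduces (2) to the maximum principle, with no loss in the constant.

## 5 Conclusion

We have derived the product-of-experts bound for guided diffusion from the derivative tests at a maximum. The auxiliary diffusion and both Feynman–Kac representations disappear from the proof. The almost sure hypothesis turns out to affect only the value of the constant.

# Appendix

## A Limitations and Future Work

(i) *Regularity.* Like the original theorem, ours assumes that $V$ and $W$ are bounded. It does not cover singular data, learned scores, or discretization. (ii) *Low temperature.* The constant in Theorem 1 depends on the schedule. By Corollary 1, Assumption 2 cannot remove this dependence when $h$ has a nondegenerate local minimizer. Proving concentration on minimizers calls for finer estimates.

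## B Bounds on the Output Density

This section proves Proposition 1 and Theorem 1, using only Assumption 1. Define

$$
\mathcal Lu=\partial_tu+\operatorname{div}(\mu u)+\tfrac{g^2}{2}\Delta u
=\partial_tu+\langle\mu,\nabla u\rangle+Vu+\tfrac{g^2}{2}\Delta u .
$$

Here $\partial_tu$ stands for $\limsup_{\delta\downarrow0}(u_{t+\delta}-u_t)/\delta$, which is the right derivative whenever that exists. Since $\mu p=fp-g^2\nabla p$ and $\operatorname{div}(p^\beta\nabla h)=Wp^\beta$, the equations (1) become

$$
\mathcal Lp=0,\qquad \mathcal Lp^\beta+\beta Wp^\beta=0. \tag{3}
$$

**Lemma 1.** *Let $u$ be bounded and continuous on $[0,1]\times\mathbb R^d$, and $\mathrm C^2$ in $x$. If $u_1=0$ and $\mathcal Lu\ge0$ for $t<1$, then $u\le0$.*

*Proof.* Let $\phi_t(x)=e^{-\lambda t}(1+|x|^2)$. For $\lambda$ large enough,

$$
\frac{\mathcal L\phi}{\phi}=-\lambda+V+\frac{2\langle\mu,x\rangle+g^2d}{1+|x|^2}<0\quad\text{everywhere.}
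$$

Suppose that $u$ is positive somewhere. As $|x|\to\infty$, $u/\phi$ tends to zero uniformly in $t$. Hence it attains a maximum $\varepsilon>0$, at a point with $t<1$.

The function $v=u-\varepsilon\phi$ is nonpositive and vanishes at this point. There we have $v=0$, $\nabla v=0$, $\Delta v\le0$ and $\partial_tv\le0$, so $\mathcal Lv\le0$. But $\mathcal Lv=\mathcal Lu-\varepsilon\mathcal L\phi>0$, a contradiction. ∎

*Proof of Proposition 1.* Let $E_t=\exp\big[-\int_t^1\beta(s)\sup_yW_s(y)\,\mathrm ds\big]$. For each $x$ and $t<1$, as $\delta\downarrow0$,

$$
\frac{E_{t+\delta}}{E_t}\ge\exp\Big[\int_t^{t+\delta}\beta(s)W_s(x)\,\mathrm ds\Big]=1+\delta\,\beta(t)W_t(x)+o(\delta). \tag{4}
$$

By (3) and (4), the function $u=Ep^\beta-p$ satisfies

$$
\mathcal Lu\ge E\,(\mathcal Lp^\beta+\beta Wp^\beta)=0,\qquad u_1=0 .
$$

Lemma 1 gives $u_0\le0$, that is, $p_0^\beta\le e^{a_+}p_0$.

For the lower bound, replace $\sup$ by $\inf$ in $E$. This reverses the inequality in (4), so Lemma 1 applies to $u=p-Ep^\beta$ and gives $p_0^\beta\ge e^{a_-}p_0$. ∎

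*Proof of Theorem 1.* Since $|a_\pm|\le B\|W\|_\infty$, Proposition 1 gives

$$
\big|\log(p_0^\beta/\tilde p_0^\beta)\big|\le\big|\log(p_0^\beta/p_0)\big|+|\log(\beta_0)W_0|\le(B+|\log\beta_0|)\,\|W\|_\infty .\qquad∎
$$

## C Comparison with the Original Constant

Theorem 1 does not depend on this section. Probability enters here only to translate Assumption 2 into a deterministic statement.

**Proposition 2.** *Under Assumptions 1 and 2, for every $x$,*

$$
BW_0(x)-C\le a_-\le a_+\le BW_0(x)+C .
$$

*Proof.* We use two standard facts. First, a Brownian motion on $[0,1]$ with a bounded adapted drift is a Brownian motion under an equivalent measure (Girsanov's theorem). Second, on a bounded time interval, Brownian motion has positive probability of lying in any uniform neighborhood of any continuous path from the origin.

Fix a continuous path $\gamma$ with $\gamma_0=x$, and let $R>1+\sup_t|\gamma_t|$. Under an equivalent measure,

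$$
\mathbf w'_t=\mathbf w_t+\int_0^t\sigma_s^{-1}\mu_s(\mathbf z_s)\mathbf 1_{\{|\mathbf z_s|\le R\}}\,\mathrm ds
$$

is a Brownian motion. Until $|\mathbf z_t|$ reaches $R$, we have $\mathbf z_t=x+\int_0^t\sigma_s\,\mathrm d\mathbf w'_s$. The right-hand side is a Brownian motion from $x$ run on a strictly increasing deterministic clock. Hence $\mathbf z$ lies in any uniform neighborhood of $\gamma$ with positive probability.

Set $F(\gamma)=\int_0^1\beta(t)W_t(\gamma_t)\,\mathrm dt$. By dominated convergence, $F(\gamma^n)\to F(\gamma)$ whenever $\gamma^n\to\gamma$ almost everywhere. Assumption 2 therefore gives

$$
|F(\gamma)-BW_0(x)|\le C \tag{5}
$$

for every continuous path from $x$. Every measurable path is an almost everywhere limit of such paths, so (5) holds for all measurable paths.

Enumerate $\mathbb Q^d$. For $\eta>0$, let $\gamma_t$ be the first rational point with $W_t(\gamma_t)>\sup_yW_t(y)-\eta$. This path is measurable, and (5) gives $a_+-B\eta\le BW_0(x)+C$. Let $\eta\to0$. The same choice with near-minimizers gives the bound on $a_-$. ∎

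*Proof of Corollary 1.* Propositions 1 and 2 give

$$
BW_0-C\le\log(p_0^\beta/p_0)\le BW_0+C .
$$

Since $B=\log\beta_0$, this is (2) with $C_0=e^C$. Both $p_0$ and $p_0^\beta$ integrate to one, so Proposition 1 forces $a_-\le0\le a_+$. Proposition 2 then gives $|BW_0|\le C$. ∎

## D Other Classes of Solutions

Other versions of the Feynman–Kac theorem permit weaker growth conditions than the one Kong et al. cite. Our results hold under either of the following relaxations.

**Densities of polynomial growth.** In Lemma 1, take $\phi=e^{-\lambda t}(1+|x|^2)^k$, with $k$ large enough that $u/\phi\to0$ at infinity. The quantity $\lambda+\mathcal L\phi/\phi$ is still bounded independently of $\lambda$, and the proof is unchanged.

**Drifts of arbitrary growth.** Suppose that the densities are bounded and $\mathrm C^{1,2}$, piecewise in time. In place of linear growth, suppose only that $\mu$ is locally bounded and that $\mathbf z$, with $\sigma=g$, does not explode on $[0,1]$. This hypothesis is itself probabilistic, and we use Itô's formula in place of Lemma 1.

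For either function $u$ in the proof of Proposition 1, the inequality $\mathcal Lu\ge0$ makes $\exp\big[\int_0^tV_s(\mathbf z_s)\,\mathrm ds\big]\,u_t(\mathbf z_t)$ a local submartingale. It is bounded and vanishes at $t=1$, so $u_0(x)\le0$. Appendix C uses only local boundedness of $\mu$ and applies as written.
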